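# Bandits for Taxonomies: Optimality Uniformly in the Number of Pages

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Pandey, Agarwal, Chakrabarti and Josifovski says that their *Multi-level* policy converges to the optimal matching of page-classes to ad-classes. That theorem, like later logarithmic regret bounds, concerns page-classes that are seen many times. We prove a guarantee that is uniform over the number of page-classes, their unknown arrival rates and the click-rate matrix. The benchmark is the best adaptive rule for serving a page-class from its own history, chosen for each page group with full knowledge of the instance. With $T$ expected impressions, $v$ ad-classes and $k_1$ page groups, our policy falls short of this benchmark by at most a constant times

$$T\cdot\min\Big\{1,\ \frac{v+\ln\ln (T/k_1)}{\ln (T/k_1)}\Big\}.$$

A matching lower bound holds for every $v\ge4$, with absolute constants. The policy also converges to the optimal matching and attains the Lai–Robbins bound on fixed instances. By contrast, *Multi-level* can fall short of the benchmark by $T/8$.

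## 1 Introduction

Page-classes from a set $\mathcal S$ arrive over time, and each arrival must be shown an ad-class from a set $\mathcal A$. Every pair has an unknown click-through rate (CTR), and the aim is to collect as many clicks as possible. For brevity we say "page" and "ad" for the two kinds of class.

Pandey et al. [15] studied this problem when both sets are grouped by taxonomies. Their policy *Multi-level* first pools the data of related pages and later switches to treating pages separately. Their Theorem 3.1 states that the policy is asymptotically optimal: a page that appears infinitely often is, in the limit, shown its best ad.

The application behind [15] has a very large number of pages, most of them seen only a few times. Extending the theorem to that regime raises three difficulties.

- *Short histories.* A page seen five times never reveals its best ad. What can be learned is how to spend five impressions well.
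- *Unknown traffic.* The value of exploring on a page depends on how often it will return, and its arrival rate is unknown.
- *Simultaneous arrivals.* All pages are active at once, so decisions must be made before any complete history has been seen.

We assume only that arrivals are random and that clicks are independent given the CTRs. No prior is assumed, and related pages need not have similar CTRs.

**1.1 Our contributions.** We strengthen asymptotic optimality to a statement that is uniform over all instances, and we determine its minimax rate.

- A new policy, *Forecast*, has the convergence property of [15] and the optimal logarithmic regret on fixed instances. It also meets the bound in the abstract, which does not involve the number of pages.
- No policy improves that bound by more than a constant factor. Both terms, $v$ and $\ln\ln(T/k_1)$, are necessary. As $T/k_1\to\infty$, uniform asymptotic optimality is therefore possible exactly when $v=o(\ln(T/k_1))$.
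- A new policy is needed: *Multi-level* is not uniformly optimal for any choice of its parameters.

The two fixed-instance properties are inherited from a known subroutine [5]. The new results are the uniform upper bound and the matching lower bound.

Section 2 sets up the problem, and Section 3 gives the policy and the theorem. Section 4 compares policies, Section 5 covers earlier work, and Section 6 discusses limitations. The main proofs are in the appendix.

## 2 Overview

**2.1 The single-page problem.** One page on its own is a $v$-armed Bernoulli bandit with means $p_1,\dots,p_v$ and best mean $p^*$. Write *Base* for the anytime KL-UCB-Switch policy of Garivier, Hadiji, Ménard and Stoltz [5]. We use their two anytime theorems.

- **(B1)** The expected regret after $n$ pulls is at most $v-1+44\sqrt{vn}$. Being also at most $n$, it is at most $45\sqrt{vn}$.
- **(B2)** For fixed means with $p^*<1$, the expected regret is at most $(1+o(1))\,\mathrm{LR}(p)\ln n$, where
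$$\mathrm{LR}(p)=\sum_{j:\,p_j<p^*}\frac{p^*-p_j}{\mathrm{kl}(p_j,p^*)}$$
and $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence.

The constant $\mathrm{LR}(p)$ is the one in the lower bound of Lai and Robbins [12].

**2.2 A formulation with many pages.** There are $u$ pages, divided into $k_1$ known groups, and $v\ge2$ ads. Time is scaled so that the campaign is the interval $[0,1]$. Pages arrive according to independent Poisson processes with rates $\lambda_i$, where $\sum_i\lambda_i\le T$. Independent draws of pages with probabilities $q_i$, made on a Poisson clock, correspond to $\lambda_i=Tq_i$. Showing ad $j$ on page $i$ yields a click with probability $p_{ij}$.

The *type* of page $i$ is $\theta_i=(\lambda_i,p_{i1},\dots,p_{iv})$. An *instance* is a finite list of types for each group, with total rate at most $T$. A policy knows $T$, $v$ and $k_1$, and sees the identity and group of each arriving page. It does not know the types.

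Let $V(\Pi)$ be the expected number of clicks of policy $\Pi$ in $[0,1]$. With $p_i^*=\max_jp_{ij}$, its regret against the optimal matching is
$$\mathrm{Reg}(\Pi)=\sum_i\lambda_ip_i^*-V(\Pi).$$

**2.3 A benchmark for sparse data.** If pages almost never return and their best ads are unrelated, every policy has regret of order $T$. A uniform theorem thus needs a benchmark that is still meaningful for rare pages. We choose it in the manner of Robbins's compound decision theory [17].

A *row rule* $\sigma$ picks the ad for an arriving page using the page's group, the time, the page's own history (arrival times, ads and clicks) and private randomness. Put
$$V^*=\sup_\sigma V(\sigma).$$
The supremum is taken separately for each instance. The best row rule may therefore be designed with knowledge of all the types in each group, though it is not told which page has which type. We call $V^*-V(\Pi)$ the *excess* of $\Pi$.

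Running *Base* on each page is a row rule. By (B1) and the Cauchy–Schwarz inequality,
$$\mathrm{Reg}(\Pi)\le V^*-V(\Pi)+45\sqrt{uvT}.\tag{2.1}$$
So an excess of $o(T)$ implies convergence in mean to the optimal matching whenever $uv=o(T)$. It remains a nontrivial requirement when $u$ is much larger than $T$.

**2.4 Outline of the method.** Pages that arrive often are handed to *Base*. The others are probed at random for a short time, and their counts are pooled within each group. The policy fits a population of types to these counts and then plays the best row rule for the fitted population.

The fitted types may be far from the true ones. We show that any population fitting the short probe nevertheless predicts the value of every row rule over the whole campaign.

## 3 Proposed Forecast Policy

Set
$$H=T/k_1,\qquad h=\ln H,\qquad \delta=\frac{v+\ln h}{h},\qquad t=1000\,\delta,\qquad\rho=t/2 .$$
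A page is *frequent* if it arrives at least $h$ times in $[0,t]$, and *rare* otherwise. Let $R$ be the set of rare pages and $R_I$ its part in group $I$.

We write $\mathrm{Poi}(x;y)=\prod_c e^{-y_c}y_c^{x_c}/x_c!$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm of a sequence, the $L^1$ norm of a function, or the total variation norm of a signed measure.

**3.1 Estimation Step.** Let $\mathcal M$ be the set of vectors of $v$ positive integers with sum $2v$. Then $|\mathcal M|\le4^v$.

Each rare page $i$ draws $m(i)$ uniformly from $\mathcal M$. At each of its arrivals in $(t,2t]$, it is shown ad $j$ with probability $m_j(i)/(2v)$. Let $X_i\in\mathbb N^{2v}$ record the results: coordinate $(j,1)$ counts clicks on ad $j$, and coordinate $(j,0)$ counts non-clicks.

For a type $\theta=(\lambda,p)$ define $y_m(\theta)\in[0,\infty)^{2v}$ by
$$y_m(\theta)_{j,1}=\lambda p_jm_j/v,\qquad y_m(\theta)_{j,0}=\lambda(1-p_j)m_j/v .$$
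Given $m(i)=m$, the vector $X_i$ has law $\mathrm{Poi}(\cdot\,;\rho\,y_m(\theta_i))$. For a list $G$ of types and $s>0$, put
$$A^s_{m,j}[G](x)=\sum_{\theta\in G}\lambda p_j\,\mathrm{Poi}(x;s\,y_m(\theta)).$$
At $s=\rho$ we estimate this by a Good–Turing statistic [6], in which $e_{j,1}$ is a unit vector:
$$\hat A_{I,m,j}(x)=\frac{|\mathcal M|\,v\,(x_{j,1}+1)}{\rho\,m_j}\;\#\{i\in R_I:\ m(i)=m,\ X_i=x+e_{j,1}\}.$$
The policy chooses lists $\hat G=(\hat G_I)$, with total rate at most $T$, that come within $1$ of the infimum of
$$\sum_{I,m,j}\big\|\hat A_{I,m,j}-A^\rho_{m,j}[\hat G_I]\big\| .\tag{3.1}$$

**3.2 Allocation Step.** Let $W(\sigma,G)$ be the expected number of clicks of row rule $\sigma$ on a population $G$, in a run of length $1-2t$ that starts from empty histories. Choose $\hat\sigma$ with $W(\hat\sigma,\hat G)\ge\sup_\sigma W(\sigma,\hat G)-1$. Since $\hat A$ takes countably many values, these choices raise no question of measurability.

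> **POLICY 1 (*Forecast*).** If $H<H_0$ or $\delta>\delta_0$, run *Base* separately on every page. Otherwise proceed as follows.
>
> **Screening, $[0,t]$.** Run *Base* separately on every page. Frequent pages continue with it forever.
>
> **Probing, $(t,2t]$.** Probe the rare pages as in Section 3.1. Then compute $\hat G$ and $\hat\sigma$.
>
> **Allocation, $(2t,1]$.** Serve each rare page by a fresh run of $\hat\sigma$.
>
> **After the campaign.** Serve each rare page by a fresh run of *Base*.

**THEOREM 3.1.** *There are absolute constants $\delta_0,H_0,c,C>0$ for which the following hold.*

*(a) Fix any $T$, any CTR matrix and any sequence of arrivals. Under* Forecast*, on each page that appears infinitely often, the fraction of arrivals shown a best ad tends to $1$ almost surely.*

*(b) Fix a matrix with all $p_i^*<1$ and probabilities $q_i>0$, and let $\lambda_i=Tq_i$. As $T\to\infty$,*
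$$\mathrm{Reg}(\textit{Forecast})\le\Big(\sum_i\mathrm{LR}(p_i)+o(1)\Big)\ln T .$$

*(c) If $H\ge H_0$, then on every instance, with any number of pages,*
$$V^*-V(\textit{Forecast})\le C\,T\min\{1,\delta\}.$$

*(d) If $H\ge H_0$ and $v\ge4$, then for every policy $\Pi$ there is an instance on which*
$$V^*-V(\Pi)\ge c\,T\min\{1,\delta\}.$$

*Proof.* See Theorem 6.1 in the appendix.

## 4 Comparison of Policies

**4.1 Policies that know the model.** Thompson sampling with any fixed prior is a row rule. So is the row-level mode of *Multi-level* with any fixed shrinkage parameters. Part (c) compares *Forecast* with all of these, each tuned to the true instance.

Suppose next that the types are independent and identically distributed within each group, independent across groups, and of total rate at most $T$. An example is the beta-binomial model of [15] with equal rates in each group. Seen from one page, any policy is then a row rule, because the other pages can be simulated with private randomness. Hence no policy, even one that knows the priors, earns more than $\mathbb EV^*$ on average. Part (c) thus puts *Forecast* within $CT\delta$ of the Bayes-optimal policy for all such priors at once.

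**4.2 The Multi-level policy.** In [15], the ad group is chosen by the UCB1 index, under which an untried option has infinite priority. The index uses the arriving page's own data when the block of rank $r$ has estimated coefficient of variation at most $\tau$. Otherwise it uses data pooled over the page group. (A block is a pair consisting of a page group and an ad group.)

**PROPOSITION 4.1.** *Take one page group and two ad groups, with all CTRs equal to $3/4$ in the first ad group and $1/4$ in the second. Let $u=T$ and $\lambda_i=1$. For any $\tau>0$, $r\in\{1,2\}$ and any shrinkage method,* Multi-level *has excess at least $T/8$ for large $T$.*

*Proof.* Always showing the first ad group is a row rule, so each showing of the second group adds $1/2$ to the excess.

Draw the click sequence of each block in advance. By the strong law there is a finite random $N_0$, whose law does not depend on $T$, such that a block with at least $N_0$ observations has estimated coefficient of variation at most $\tau$. A pooled round therefore requires a block with fewer than $N_0$ observations. Once the round number exceeds a function of $N_0$, that block has the larger index and is chosen. So the number of pooled and initial rounds is bounded by a function of $N_0$.

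A page with at least two arrivals, none of them in those rounds, tries both groups. The expected number of such pages is $(1-2/e-o(1))T$, and $(1-2/e)/2>1/8$. ∎

## 5 Related Work

On a fixed instance, running KL-UCB-Switch [5] on each page attains the Lai–Robbins constant [12]. Its worst-case guarantee of order $\sqrt{uvT}$ says nothing once $uv\ge T$. Work on top-down allocation also treats a single bandit or search tree. This includes UCT [9], its reanalysis with polynomial bonuses [18], and Thompson sampling on clustered arms under a dominance assumption [4].

Meta-learning methods [2, 10] and hierarchical Bayesian bandits [8] share information between tasks, and [8] allows tasks to overlap in time. They assume a model for the tasks and bound Bayes regret.

The closest bandit result is that of Kwon, Efroni, Caramanis and Mannor [11], who also compete with the best history-dependent rule. They consider a mixture of finitely many types, in episodes that have a known common length and occur one after another. Our setting has arbitrarily many types, overlapping episodes and unknown, unequal lengths. Adusumilli, Gu and Tao [1] apply empirical Bayes methods to estimation from many adaptive experiments. We know of no earlier determination of the minimax excess in our setting.

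Several ideas in our proofs come from elsewhere.

- Comparison with an oracle that knows everything except the labels goes back to Robbins [17]. Valiant and Valiant [20] use it for learning distributions.
- Extrapolating Poisson counts began with Good and Toulmin [7]. That unseen species can be predicted a logarithmic factor ahead is shown in [13, 20].
- Hadamard's interpolation theorems are applied to related inverse problems in [16, 19]. The operator identity in Lemma 6.1 is due to Cahill and Glauber [3].
- Lower bounds by moment matching are standard; see [21]. The coset encoding in Lemma 6.6 comes from wiretap coding [14].

## 6 Discussion

Theorem 3.1 extends asymptotic optimality to pages that are seen only a few times, and identifies the minimax rate in $T$, $v$ and $k_1$.

The result is statistical. *Forecast* needs the traffic budget $T$, its constants are large, and we give no efficient algorithm for its fitting and planning steps. Like the theorem of [15], ours concerns arbitrary matrices. The grouping of ads then carries no guaranteed information, and the policy does not use it.

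Part (d) shows that some modelling assumption is unavoidable once $v$ reaches order $\ln(T/k_1)$. It would be interesting to find the minimax excess under the beta-binomial model of [15]. Our lower bound also leaves open the cases $v=2$ and $v=3$.

## References

[1] K. Adusumilli, J. Gu and J. Tao. Empirical Bayes for compound adaptive experiments. arXiv:2609.17158, 2026.

[2] S. Basu, B. Kveton, M. Zaheer and C. Szepesvári. No regrets for learning the prior in bandits. *NeurIPS*, 2021.

[3] K. E. Cahill and R. J. Glauber. Density operators and quasiprobability distributions. *Physical Review*, 177, 1969.

[4] E. Carlsson, D. Dubhashi and F. D. Johansson. Thompson sampling for bandits with clustered arms. *IJCAI*, 2021.

[5] A. Garivier, H. Hadiji, P. Ménard and G. Stoltz. KL-UCB-Switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR*, 23, 2022.

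[6] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 1953.

[7] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43, 1956.

[8] J. Hong, B. Kveton, M. Zaheer and M. Ghavamzadeh. Hierarchical Bayesian bandits. *AISTATS*, 2022.

[9] L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. *ECML*, 2006.

[10] B. Kveton, M. Konobeev, M. Zaheer, C. Hsu, M. Mladenov, C. Boutilier and C. Szepesvári. Meta-Thompson sampling. *ICML*, 2021.

[11] J. Kwon, Y. Efroni, C. Caramanis and S. Mannor. Tractable optimality in episodic latent MABs. arXiv:2210.03528, 2022.

[12] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

[13] A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 113, 2016.

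[14] L. H. Ozarow and A. D. Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 63, 1984.

[15] S. Pandey, D. Agarwal, D. Chakrabarti and V. Josifovski. Bandits for taxonomies: a model-based approach. *SIAM International Conference on Data Mining*, 2007.

[16] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[17] H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*, 1951.

[18] D. Shah, Q. Xie and Z. Xu. Non-asymptotic analysis of Monte Carlo tree search. arXiv:1902.05213, 2019.

[19] A. Teh and Y. Polyanskiy. Comparing Poisson and Gaussian channels. arXiv:2306.16735, 2023.

[20] G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.

[21] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.

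## Appendix

Lemmas 6.1–6.3 give the upper bound and Lemmas 6.4–6.6 the lower bound. Theorem 6.1 assembles them.

### Lemmas for the upper bound

**LEMMA 6.1.** *For a finite signed measure $\nu$ on $[0,\infty)^d$, let $P_s\nu(x)=\int\mathrm{Poi}(x;sy)\,\nu(dy)$. For $0<\rho\le1$,*
$$\|P_1\nu\|\le4^d\,\|\nu\|^{1-\rho/16}\,\|P_\rho\nu\|^{\rho/16}.$$

*Proof.* For complex $\tau$ with $\operatorname{Re}\tau>0$, let $\gamma_\tau(z)=(\pi\tau)^{-d}e^{-|z|^2/\tau}$ on $\mathbb C^d$. Then $\gamma_\tau*\gamma_{\tau'}=\gamma_{\tau+\tau'}$ and $\|\gamma_\tau\|=(|\tau|/\operatorname{Re}\tau)^d$. Lift $\nu$ to a measure $\tilde\nu$ on $\mathbb C^d$ by taking $|z_c|^2=y_c$ with independent uniform phases.

*Step 1: $\|\tilde\nu*\gamma_{1/\rho}\|\le\|P_\rho\nu\|$.* In one dimension, the average of $\gamma_{1/\rho}(w-z)$ over the circle $|z|^2=y$ is
$$\frac\rho\pi e^{-\rho|w|^2-\rho y}\sum_{x\ge0}\frac{(\rho^2|w|^2y)^x}{x!^2}=\sum_{x\ge0}\mathrm{Poi}(x;\rho y)\cdot\frac\rho\pi\mathrm{Poi}(x;\rho|w|^2).$$
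For each $x$, the last factor is a probability density in $w$. Take products over coordinates and integrate against $\nu$.

*Step 2: $\|P_1\nu\|\le2^d\|\tilde\nu*\gamma_{1/4}\|$.* Again by taking products, it suffices to find a one-dimensional kernel $\kappa$ with
$$\sum_x|\kappa(\zeta,x)|\le2,\qquad\int\gamma_{1/4}(\zeta-z)\,\kappa(\zeta,x)\,d\zeta=\mathrm{Poi}(x;|z|^2).\tag{6.1}$$

In $\ell_2(\mathbb N)$ let $e_w=e^{-|w|^2/2}(w^x/\sqrt{x!})_{x\ge0}$. These vectors have dense span. The map $D_\zeta e_w=e^{\mathrm i\operatorname{Im}(\zeta\bar w)}e_{\zeta+w}$ preserves their inner products, so it extends to a unitary operator with inverse $D_{-\zeta}$.

Let $\Theta$ be the diagonal operator with entries $\frac43(-\frac13)^x$, whose trace norm is $2$. Let $\kappa(\zeta,x)$ be the $x$-th diagonal entry of $\Theta_\zeta=D_\zeta\Theta D_\zeta^*$. This gives the first part of (6.1).

Summing the series gives $\langle e_w,\Theta e_w\rangle=\pi\gamma_{3/4}(w)$, and hence $\langle e_w,\Theta_\zeta e_w\rangle=\pi\gamma_{3/4}(w-\zeta)$. Therefore $Q=\int\gamma_{1/4}(\zeta-z)\Theta_\zeta\,d\zeta$ satisfies
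$$\langle e_w,Qe_w\rangle=\pi\gamma_1(w-z)=|\langle e_w,e_z\rangle|^2\quad\text{for all }w .$$
Multiply by $e^{|w|^2}$ and compare coefficients of $\bar w^xw^{x'}$. This shows that $Q$ is the projection onto $e_z$. Its diagonal is $\mathrm{Poi}(\cdot\,;|z|^2)$, which is the second part of (6.1).

*Step 3: interpolation.* The $L^1$-valued function $F(\tau)=\tau^{-d}\,\tilde\nu*\gamma_\tau$ is holomorphic. On the strip $1/8\le\operatorname{Re}\tau\le2/\rho$ its norm is at most $8^d\|\nu\|$. On the right edge, write $\gamma_\tau=\gamma_{1/\rho}*\gamma_{\tau-1/\rho}$. Step 1 gives
$$\|F(\tau)\|\le|\tau|^{-d}\big(\rho\,|\tau-1/\rho|\big)^d\|P_\rho\nu\|\le\|P_\rho\nu\| .$$
The three-lines theorem at $\tau=1/4$ yields
$$4^d\|\tilde\nu*\gamma_{1/4}\|\le8^d\|\nu\|^{1-\alpha}\|P_\rho\nu\|^\alpha,\qquad\alpha=\frac{1/8}{2/\rho-1/8}\ge\frac\rho{16}.$$
Since $\|P_\rho\nu\|\le\|\nu\|$, we may replace $\alpha$ by $\rho/16$. Step 2 completes the proof. ∎

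**LEMMA 6.2.** *For any row rule $\sigma$ and any two lists $G,G'$ of types in one group,*
$$|W(\sigma,G)-W(\sigma,G')|\le\sum_{m,j}\big\|A^1_{m,j}[G]-A^1_{m,j}[G']\big\| .$$

*Proof.* Let $a(s)$ be the ad that $\sigma$ would show if the page arrived at time $s$ of its run. A page of type $\theta$ earns
$$\int_0^{1-2t}\sum_j\lambda p_j\,\mathbb P_\theta(a(s)=j)\,ds.\tag{6.2}$$

Give each ad $j$ an independent Poisson stream, with clicks at rate $\lambda p_j$ and non-clicks at rate $\lambda(1-p_j)$. Advance the clock of stream $j$ only while $a(s)=j$. Every stream has total rate $\lambda$, so by memorylessness this generates the page's history with the correct law.

Let $\ell_j(s)$ be the clock readings at time $s$. Their sum is at most $1$, so $\sum_j(\lfloor v\ell_j(s)\rfloor+1)\le2v$. Hence some $m\in\mathcal M$ has $\ell_j(s)<m_j/v$ for all $j$. Let $m(s)$ be the first such $m$ in a fixed order.

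The event $\{a(s)=j,\ m(s)=m\}$ is determined by the private randomness and by each stream $j'$ up to clock time $m_{j'}/v$. The counts in these segments have law $\mathrm{Poi}(\cdot\,;y_m(\theta))$. Given the counts, the points are uniformly placed, whatever $\theta$ is. Thus
$$\mathbb P_\theta(a(s)=j,\ m(s)=m)=\sum_x\varphi_{s,m,j}(x)\,\mathrm{Poi}(x;y_m(\theta)),$$
where $\varphi_{s,m,j}$ takes values in $[0,1]$ and does not depend on $\theta$. Substituting in (6.2),
$$W(\sigma,G)=\int_0^{1-2t}\sum_{m,j,x}\varphi_{s,m,j}(x)\,A^1_{m,j}[G](x)\,ds .$$
Subtract the same identity for $G'$. ∎

**LEMMA 6.3.** *Let $G_I$ list the types of the pages in $R_I$, and let $G=(G_I)$. If $\delta\le\delta_0$ and $\delta_0$ is small enough, then*
$$\mathbb E\sup_\sigma|W(\sigma,G)-W(\sigma,\hat G)|\le\delta T .$$

*Proof.* Let $D$ be the value of (3.1) at $G$. The identity $y_c\mathrm{Poi}(x;y)=(x_c+1)\mathrm{Poi}(x+e_c;y)$ shows that, given $R$, the mean of $\hat A_{I,m,j}(x)$ is $A^\rho_{m,j}[G_I](x)$. We split $D$ according to the coordinate sum $|x|$.

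For $|x|\le5h$, the estimate is a sum of independent terms in $[0,B]$, where $B=|\mathcal M|v(5h+1)/\rho$. Its variance is thus at most $B$ times its mean. The number of such $x$ is $\binom{\lfloor5h\rfloor+2v}{2v}\le Q:=(10h/v)^{2v}$. All the means together sum to at most $|\mathcal M|vT$. By Cauchy–Schwarz, these terms contribute to $\mathbb ED$ at most
$$\sqrt{B\cdot k_1|\mathcal M|vQ\cdot|\mathcal M|vT}=|\mathcal M|vT\sqrt{BQ/H}.$$

The terms with $|x|>5h$ contribute at most $2|\mathcal M|v\sum_i\lambda_i\,\mathbb P(Y_i<h,\ Y_i'>5h)$, where $Y_i,Y_i'$ are independent Poisson variables of mean $t\lambda_i$. Each probability is at most
$$\mathbb E\big[2^{h-Y_i}(3/2)^{Y_i'-5h}\big]=2^h(2/3)^{5h}\le1/H .$$

Since $1/\rho\le h$, the logarithms of $|\mathcal M|v$, $B$ and $Q$ are all $O(h\,\delta\ln(10/\delta))$. For small $\delta_0$ we conclude that $\mathbb ED\le TH^{-1/4}$.

Let $\nu_{I,m,j}$ put mass $\lambda p_j$ at $y_m(\theta)$ for each $\theta\in G_I$, and mass $-\lambda p_j$ at $y_m(\theta)$ for each $\theta\in\hat G_I$. Then $P_s\nu_{I,m,j}=A^s_{m,j}[G_I]-A^s_{m,j}[\hat G_I]$. We have $\sum\|\nu_{I,m,j}\|\le S:=2|\mathcal M|vT$. By the choice of $\hat G$, we also have $\sum\|P_\rho\nu_{I,m,j}\|\le2D+1$.

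Lemma 6.2, Lemma 6.1 with $d=2v$, and Hölder's inequality give
$$\sup_\sigma|W(\sigma,G)-W(\sigma,\hat G)|\le16^vS^{1-\rho/16}(2D+1)^{\rho/16}.$$
Now $\mathbb E(2D+1)\le SH^{-1/4}$ and $\rho h=500(v+\ln h)$. By Jensen's inequality, the mean of the right side is at most
$$16^vSH^{-\rho/64}\le2v\,64^v\,T e^{-7(v+\ln h)}\le T/h\le\delta T .\qquad∎$$

### Lemmas for the lower bound

In the next three lemmas $k_1=1$, so $h=\ln T$. Put $M=\lceil10h\rceil$. The number $\rho$ is now a free parameter, and $L=h/(4\rho)$. Asymptotic notation refers to $T\to\infty$, uniformly in $v$, and constants are absolute.

For a distribution $G$ on types, let $U(\sigma,G)$ be the expected number of clicks in $[0,1]$ on one page whose type is drawn from $G$. Let $U^*(G)=\sup_\sigma U(\sigma,G)$.

Let $1/h\le\rho\le1/4$. Suppose $G_1,G_2$ give $\lambda$ the same law, with mean $\mu\in[1/T,h]$ and second moment at most $h^2\mu$. Call them a *hard pair at time $\rho$* if two conditions hold.

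- **(H1)** $G_1-G_2=\nu\otimes\omega$, with $\nu$ a signed measure on rates and $\omega$ a signed measure on CTR rows. Here $\int e^{4\rho\lambda}\,d|\nu|\le T$ and $\|\omega\|\le2$, and for some $d\ge1$ the measure $\omega$ annihilates all polynomials of degree less than $d$. Moreover, some signed measure $\nu'$ on $[0,L]$ with $\|\nu'\|\le\mu h^{-10}$ has the same moments of orders $d,\dots,M$ as $\nu$.

- **(H2)** There are functions $K_1,K_2\in[0,h]$ of a page's history on $[0,\rho]$, and a constant $c_0>0$, such that for every row rule $\sigma$ and $w\in\{1,2\}$,
$$U^*(G_w)-U(\sigma,G_w)\ge c_0\,\mathbb E_wK_w-o(\rho\mu),\qquad\mathbb E_w(K_1+K_2)\ge c_0\,\rho\mu .$$
Here $\mathbb E_w$ refers to $\sigma$ and $G_w$, and the error term is uniform in $\sigma$.

The first condition lets us hide the difference between the two distributions until time $\rho$. The second says that they call for different actions before then.

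**LEMMA 6.4.** *Given a hard pair at time $\rho$, there is a distribution on instances under which every policy has mean excess $\Omega(\rho T)$.*

*Proof.* Write $\nu'\otimes\omega=\chi^+-\chi^-$ for the Jordan decomposition. Since $\omega$ has total mass zero, both parts have the same mass $\varepsilon\le\mu h^{-10}$. Put
$$G_1'=\frac{G_1+\chi^-}{1+\varepsilon},\qquad G_2'=\frac{G_2+\chi^+}{1+\varepsilon},\qquad\text{so that}\quad G_1'-G_2'=\frac{(\nu-\nu')\otimes\omega}{1+\varepsilon}.$$
Passing from $G_w$ to $G_w'$ changes values by at most $\varepsilon(L+\mu)$, and the means of $K_1,K_2$ by at most $\varepsilon h$. Both are $o(\rho\mu)$ because $L\le h^2$. So (H2) holds for $G_1',G_2'$ as well.

In world $w$, draw $u=\lfloor T/(4\mu)\rfloor\le T^2$ types independently from $G_w'$.

*The worlds look alike until time $\rho$.* Fix a row rule, and an event determined by one page's history on $[0,\rho]$ and the private randomness. Its probability under type $(\lambda,p)$ is $\sum_x\mathrm{Poi}(x;\rho\lambda)Q_x(p)$, where $Q_x$ is a polynomial of degree at most $x$ with values in $[0,1]$.

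Integrate against $(\nu-\nu')\otimes\omega$. The terms with $x<d$ vanish. In the others, expand $e^{-\rho\lambda}$; only powers of $\lambda$ above $M$ survive. So the probabilities in the two worlds differ by at most
$$2\int\sum_{k>M}\frac{(2\rho\lambda)^k}{k!}\,d|\nu-\nu'|\le2^{1-M}\int e^{4\rho\lambda}\,d|\nu-\nu'|\le4T\,2^{-M}\le 4T^{-5}.$$

As in Section 4.1, a policy acts on each page as a row rule. Change the distributions of the pages one at a time. The laws of the whole history on $[0,\rho]$ in the two worlds then differ by at most $4T^{-3}$ on every event.

*The loss.* Let $\bar K_w\le T^2h$ be the sum of $K_w$ over all pages, and let $\mathbb E'_w$ denote expectation in world $w$. We have $\mathbb E'_wV^*\ge uU^*(G_w')$. Applying (H2) page by page, the mean excess in world $w$ is at least $c_0\mathbb E'_w\bar K_w-o(\rho T)$.

By the previous step, $\mathbb E'_2\bar K_2=\mathbb E'_1\bar K_2+o(1)$. So the two mean excesses add up to at least
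$$c_0\mathbb E'_1(\bar K_1+\bar K_2)-o(\rho T)\ge c_0^2\rho\mu u-o(\rho T)=\Omega(\rho T).$$
Choose the world by a fair coin.

*The traffic budget.* In each world the total rate $S$ has mean at most $T/2$ and variance at most $h^2T$. On $\{S>T\}$ we have $(S-\mathbb ES)^2\ge ST/4$, so $\mathbb E[S;\,S>T]\le4h^2$. The excess never exceeds $S$. Setting all rates to zero when $S>T$ therefore lowers the mean excess by at most $4h^2=o(\rho T)$. ∎

To verify (H1) we use duality. By the Hahn–Banach and Riesz theorems, $\nu'$ exists provided $|\int P\,d\nu|\le\mu h^{-10}$ for every $P\in\operatorname{span}\{\lambda^d,\dots,\lambda^M\}$ bounded by $1$ on $[0,L]$. Such a polynomial satisfies
$$|P(z)|\le\exp\big(2M\sqrt{|z|/L}\big)\qquad(z\in\mathbb C).\tag{6.3}$$
Indeed, $P(L\zeta^2)$ has degree at most $2M$ and is bounded by $1$ on $[-1,1]$. Bernstein's growth inequality bounds it by $(|\zeta|+\sqrt{|\zeta|^2+1})^{2M}\le e^{2M|\zeta|}$.

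**LEMMA 6.5.** *For $v\ge4$ and large $T$, there is a hard pair at a time $\rho$ of order $(\ln h)/h$.*

*Proof.* In this construction a page's first impression can test either ad 1 or ad 2 at no cost. One of the two tests, combined with the page's later traffic, gives a weak hint about its best ad. Which test is useful depends on $w$.

Set
$$\vartheta=\frac{\ln h}{10},\quad\rho=\frac{\vartheta}{50000\,h},\quad n=\frac1\rho,\quad a=\sqrt{n\vartheta}=\sqrt{50000\,h},\quad\beta=\frac an,$$
$$J=\int_{1/4}^1e^{-\vartheta/(2s)}\,ds,\qquad g=\frac1{5nJ},\qquad\eta=\frac1{2nT}.$$
Then $n\beta^2=a\beta=\vartheta$. Restricting the integral to $[1-1/\vartheta,1]$ gives $J\ge e^{-\vartheta/2-1}/\vartheta\ge e^{-\vartheta}$. In particular $gn\le h^{1/10}$.

Ads beyond the fourth have CTR $0$. Under $G_w$ a page is of one of two kinds.

- With probability $1-\eta$ it is *transient*, with rate $1/T$ and CTRs $(1,1,0,0)$.
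- With probability $\eta$ it is *returning*. Its rate $\lambda$ has the Gamma law $\Gamma$ with shape $a$ and rate $\beta$, whose mean is $n$. Independently, $\kappa_1,\kappa_2$ are independent uniform signs. A further sign $f$ has conditional mean $\kappa_w\cos(\beta\lambda)$. The CTRs are
$$\Big(\frac{1+\kappa_1}4,\ \frac{1+\kappa_2}4,\ \frac34+gf,\ \frac34-gf\Big).$$

Thus $\mu=(3/2-\eta)/T$, and $\eta$ has the same order as $\rho\mu$. The second moment of the rate is at most $(n+1)/T\le h^2\mu$.

*Step 1: condition (H1).* Take $d=1$ and $\nu=\eta\cos(\beta\lambda)\Gamma(d\lambda)$. Let $\omega$ have density $f(\kappa_1-\kappa_2)$ with respect to three uniform signs. We have $\int e^{4\rho\lambda}d\Gamma=(1-4/a)^{-a}=O(1)$.

Let $Y$ be Gamma with shape $a$ and rate $1$. Checking on monomials shows that
$$\int P(\lambda)e^{-\mathrm i\beta\lambda}\,\Gamma(d\lambda)=(1+\mathrm i)^{-a}\,\mathbb E\,P\Big(\frac Y{\beta(1+\mathrm i)}\Big).$$
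Since $M\le11h$, we have $\beta L\ge100M^2/a$. Hence
$$2M\sqrt{Y/(\beta L)}\le Y/10+10M^2/(\beta L)\le Y/10+a/10 .$$
By (6.3),
$$\Big|\int P\,d\nu\Big|\le\eta\,2^{-a/2}(10/9)^ae^{a/10}\le\eta\,e^{-a/8}\le\mu h^{-10}.$$

*Step 2: the first impression.* Let $j_1$ be the first ad shown. Let $K_w$ be the indicator that the page arrives in $[0,\rho]$ and $j_1\ne w$. By symmetry we take $w=1$. For the rest of the proof, $\mathbb E$ denotes expectation given that the page is returning.

The density of a first arrival at time $s$ has a transient part, which lies in $[1/(2T),1/T]$. It also has a returning part, equal to $\eta n(1+s/\beta)^{-a-1}$. The returning part is at most $1/(2T)$, and is at least $1/(8T)$ for $s\le\rho$. Given $s$, the choice $j_1$ is independent of the type. Therefore
$$\mathbb E_1K_1\le9\eta\,\mathbb EK_1,\qquad\mathbb E_1(K_1+K_2)\ge\rho/(8T)\ge\rho\mu/12.\tag{6.4}$$

Ad 1 maximizes the expected reward of the first impression. Ad 2 ties with it. Any other ad loses $1$ on a transient page and gains at most $1$ on a returning page, which is no more likely. Later impressions of transient pages contribute at most $T^{-2}=o(\eta)$.

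*Step 3: later impressions of a returning page.* Let $N$ be the number of arrivals, and $s_k$ the time of the $k$-th. Let $\epsilon_k$ be $1$, $-1$ or $0$ according as the $k$-th ad is ad 3, ad 4 or another. Let $E$ be the event that $\epsilon_k=0$ for some $2\le k\le N$. The CTRs of the later impressions sum to at most $\frac34(N-1)^++\Xi$, where
$$\Xi=-\tfrac14\mathbf 1_E+gf\sum_{k=2}^N\epsilon_k .$$
Equality holds outside $E$.

Let $\mathbb E^\circ$ refer to the modified experiment in which ads 3 and 4 are clicked with probability exactly $3/4$. Given the type and the arrival times, the two experiments have divergence $O(g^2N)$. Since $|\Xi|\le1+gN$, Pinsker's inequality gives
$$|\mathbb E\Xi-\mathbb E^\circ\Xi|=O(g\sqrt n+g^2n^{3/2})=o(1).$$

In the modified experiment the likelihood does not involve $f$. It factors into a function of $\lambda$ and a function of $(\kappa_1,\kappa_2)$. At the $k$-th arrival, the posterior of $\lambda$ is Gamma with shape $a+k$ and rate $\beta+s_k$. So the posterior mean of $f$ is $b_k\psi_k$, where $b_k$ is the posterior mean of $\kappa_1$ and
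$$\psi_k=(\cos\phi_{s_k})^{a+k}\cos\big((a+k)\phi_{s_k}\big),\qquad\phi_s=\arctan\frac\beta{\beta+s}.$$
Put $Z=g\sum_{k=2}^N|\psi_k|$, a function of the arrival times alone.

After a single showing of ad 1, the posterior mean $b$ of $\kappa_1$ equals $1$ with probability $1/4$, and $-1/3$ otherwise. This outcome is independent of the arrival times, and $\mathbb E|b|=1/2$. Also $|b_k|\le|b|\mathbf 1_{\{j_1=1\}}+\mathbf 1_E$. Hence every row rule has
$$\mathbb E^\circ\Xi\le\tfrac12\mathbb E\big[Z\mathbf 1_{\{j_1=1\}}\big]+\mathbb E\big(Z-\tfrac14\big)^+ .$$

Compare this with the rule that shows ad 1 first, and afterwards ad 3 or 4 according to the sign of $b\psi_k$. That rule has $\mathbb E^\circ\Xi=\frac12\mathbb EZ$. Together with Step 2,
$$U^*(G_1)-U(\sigma,G_1)\ge\eta\Big(\tfrac12\mathbb E[ZK_1]-\mathbb E\big(Z-\tfrac14\big)^+-o(1)\Big).\tag{6.5}$$

*Step 4: the size of $Z$.* Let $X(s)$ count arrivals up to time $s$. Let $\mathcal T$ be the event that
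$$|\lambda-n|\le n/\vartheta^2\quad\text{and}\quad|X(s)-\lambda s|\le n(\beta+s)/\vartheta^2\ \text{ for all }s\le1 .$$
Apply the Chernoff bound to $\lambda$, and its maximal form to $X$ on each of the $O(\ln h)$ dyadic ranges of $\beta+s$. Each failure probability is $e^{-\Omega(a/\vartheta^4)}$, so $\mathbb P(\mathcal T^c)=o(1/h)$.

Write $r(s)=(\cos\phi_s)^{a+X(s-)+1}$ and $\Phi_s=(a+X(s-)+1)\phi_s$, so that $\psi_k=r(s_k)\cos\Phi_{s_k}$. On $\mathcal T$,
$$-\ln r(s)=\tfrac12\,n(\beta+s)\big(1+O(\vartheta^{-2})\big)\ln\Big(1+\frac{\beta^2}{(\beta+s)^2}\Big).$$
For $s\ge1/4$ this equals $\vartheta/(2s)+o(1)$. For $s<1/4$ it is at least $1.3\,\vartheta$, because $\ln(1+x)\ge x\ln2$ on $[0,1]$.

Integrating by parts against $X(s)-ns=O(n/\vartheta^2)$, we find that on $\mathcal T$
$$Z\le g\Big(2ne^{-1.3\vartheta}+(1+o(1))\big(nJ+O(ne^{-\vartheta/2}/\vartheta^2)\big)\Big)=\tfrac15+o(1).$$
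By Cauchy–Schwarz, $\mathbb E[gN;\mathcal T^c]=o(1)$. Hence $\mathbb E(Z-\frac14)^+=o(1)$.

For the lower bound, note that $K_1$ is known at time $\rho$. When $K_1=1$, no arrival after time $1/4$ is the first. So
$$\mathbb E[ZK_1]\ge g\,\mathbb E\Big[K_1\int_{1/4}^1\lambda\,r(s)\cos^2\Phi_s\,ds\Big]\ge gn\int_{1/4}^1e^{-\vartheta/(2s)}\,\mathbb E[K_1\cos^2\Phi_s]\,ds-o(1).$$
Condition on $\lambda$ and on everything up to time $\rho$. The conditional mean of $e^{2\mathrm i\Phi_s}$ has modulus $\exp(-2\lambda(s-\rho)\sin^2\phi_s)$, which is $e^{-\Omega(\vartheta)}$ when $\lambda\ge n/2$. Therefore $\mathbb E[K_1\cos^2\Phi_s]=\frac12\mathbb EK_1+o(1)$, and
$$\mathbb E[ZK_1]\ge\tfrac1{10}\mathbb EK_1-o(1).$$
With (6.4) and (6.5), this proves (H2) for $c_0=1/180$. ∎

**LEMMA 6.6.** *Let $v'=\min\{v,\lfloor h\rfloor\}$. There are constants $c_2,C_2>0$ such that, for large $T$ and $v'\ge C_2\ln h$, there is a hard pair at time $\rho=c_2v'/h$.*

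*Proof.* Here the identity of a page's best ad is encoded in the CTRs of one of two sets of ads. Which set carries the code depends on $w$.

Put $n=\lfloor v'/200\rfloor$, $\ell=\lfloor n/10^4\rfloor$ and $d=\lceil\ell/20\rceil$. All three are of order $v'$. Every page has rate $\mu=n$. The ads are as follows, and any remaining ads have CTR $0$.

- There are $100n$ *candidates*. One of them, the *target*, has CTR $1$, and the others have CTR $0$.
- There are two *panels* of $\ell$ ads each. The CTRs in a panel are one half times the bits of a binary word.
- One *safe* ad has CTR $1/2$.

A Hamming ball of radius $d-1$ in $\{0,1\}^\ell$ has at most $2^{0.29\ell}$ points. By the Gilbert–Varshamov bound, some linear code of length $\ell$ has dimension at least $\ell/2$ and distance at least $d$. Let $\mathcal C$ be its dual. In a uniform word from any coset of $\mathcal C$, any $d-1$ bits are jointly uniform.

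Since $|\mathcal C|\le2^{\ell/2}$, a greedy choice gives at least $2^{0.21\ell}\ge100n$ cosets at mutual distance at least $d$. Assign one coset to each candidate.

Under $G_w$ the target is uniform, and the word of panel $w$ is uniform on the target's coset. The word of the other panel is uniform on $\{0,1\}^\ell$ and independent of both.

*Step 1: condition (H1).* Let $\nu$ be the unit mass at $n$, and $\omega$ the difference of the two laws of the CTR row. Given the target, any $d-1$ panel bits are uniform under both laws. So $\omega$ annihilates polynomials of degree less than $d$. Also $e^{4\rho n}\le T$.

Apply the maximum principle to $P(z)/z^d$ on the disc $|z|\le en$. By (6.3),
$$|P(n)|\le\exp\big(-d+2M\sqrt{en/L}\big)\le\exp\big(-d+44\sqrt{ec_2nv'}\big)\le e^{-d/2}$$
when $c_2$ is small. This is at most $h^{-10}$ when $C_2$ is large.

*Step 2: open arrivals.* Call an arrival *open* if it lies in $[0,\rho]$, is among the page's first $d$ arrivals, and the target has not been shown before it. Let $K_w$ count the open arrivals at which the ad shown is outside panel $w$.

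At an open arrival, fewer than $d$ panel bits have been probed. So the posterior of the target is uniform on the untried candidates, of which there are at least $99n$. Given the arrival times, the target is thus shown in the first $d-1$ arrivals with probability at most $1/2$.

Let $X$ be Poisson with mean $\rho n$, which is at most $d/2$ for small $c_2$. Since $\min(X,d)\ge X-X(X-1)/d$,
$$\mathbb E_w(K_1+K_2)\ge\tfrac12\mathbb E\min(X,d)\ge\rho n/4 .$$

*Step 3: decoding.* Under $G_w$, a rule may show each ad of panel $w$ eight times and read its bit as $1$ if there is a click. The bits are misread independently, each with probability at most $2^{-8}$. With probability $1-e^{-\Omega(\ell)}$ there are fewer than $d/2$ errors, and the target is identified.

So from any history, an optimal continuation loses at most $8\ell+ne^{-\Omega(\ell)}\le9\ell$ in expectation, relative to always showing the target.

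*Step 4: the cost of leaving panel $w$.* Consider an open arrival at time $s$ and an ad $j$ outside panel $w$. We claim that showing $j$, and continuing with an optimal rule $\sigma$, is worse than optimal by at least $1/4$.

We build a better rule that skips $j$. It draws a virtual word for the other panel from that word's posterior, and an exponential variable $\xi$ of rate $n$. It reports to $\sigma$ an invented outcome for $j$. The outcome is "no click" if $j$ is a candidate, and is otherwise drawn from the virtual or known CTR of $j$.

The new rule presents each real arrival at a time $s'\in[s,1-\xi]$, starting with the present one, to $\sigma$ as an arrival at time $s'+\xi$. It shows the ad that $\sigma$ requests, with one exception. A request for the other panel is answered from the virtual word, and the safe ad is shown instead, which earns at least as much in expectation. After time $1-\xi$, the rule shows the target if it has been found.

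The presented arrivals form a Poisson process of rate $n$ on $(s,1]$. Under the posterior, the other panel is independent of the target and of panel $w$. So, given that $j$ is not the target, the simulated run has the law of a real run of $\sigma$.

Relative to that real run, the new rule gives up the reward of $j$, whose mean is at most $1/2$. It also gives up at most $n/(99n)<0.02$ from the case that $j$ is the target.

Let $F$ be the event that $j$ is not the target and $\sigma$ later shows the target. A run that never shows the target loses at least $1/2$ per arrival. With probability $1-o(1)$ there are at least $n/2$ later arrivals. By Step 3 and Markov's inequality,
$$\mathbb P(F^c)\le36\ell/n+o(1)\le0.005 .$$

On $F$ we have $\xi\le1-s$, and the new rule earns an extra click at every real arrival in $(1-\xi,1]$. Given $\xi$, these arrivals are independent of the simulated run. By Cauchy–Schwarz, the expected extra reward is at least
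$$\mathbb E[n\xi\mathbf 1_F]\ge1-\sqrt{2\,\mathbb P(F^c)}\ge0.9 .$$
The net gain is at least $0.9-0.5-0.02>1/4$, which proves the claim.

By dynamic programming, the shortfall of any row rule from $U^*(G_w)$ is the expected sum of the nonnegative one-step losses of its actions. It is therefore at least $\frac14\mathbb E_wK_w$. With Step 2, this proves (H2). ∎

### Proof of the main theorem

**THEOREM 6.1.** *Statements (a)–(d) of Theorem 3.1 hold.*

*Proof.* **(a)** Each page is eventually served by a single run of *Base*, whose starting time depends only on the arrivals. By (B1), the expected number of suboptimal ads in the first $n$ steps of this run is $O(\sqrt n)$. Markov's inequality and the Borel–Cantelli lemma show that this number is $o(n)$ almost surely along powers of $2$. Monotonicity extends the conclusion to all $n$.

**(b)** Let $N_i$ be the number of arrivals of page $i$ in $[0,1]$. For large $T$ we have $\delta\le\delta_0$, and $\mathbb P(i\in R)\le2^he^{-tTq_i/2}$ with $t\ge1/h$. The regret from the event that $i$ is rare is thus at most $(h+T)\mathbb P(i\in R)=o(1)$.

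Otherwise page $i$ runs *Base* throughout. Condition on the arrivals, apply (B2), and use $\mathbb E\ln(1+N_i)\le\ln(1+T)$.

**(c)** The excess never exceeds $T$, so we may assume $\delta\le\delta_0$. Under any row rule, the expected reward of page $i$ is at most $\lambda_ip_i^*$. It is also at most its expected reward in a run of length $1-2t$, plus $2t\lambda_i$. Average these two bounds with weights $\mathbb P(i\notin R)$ and $\mathbb P(i\in R)$. With $G$ as in Lemma 6.3, this gives
$$V^*\le\mathbb E\sum_{i\notin R}\lambda_ip_i^*+\mathbb E\sup_\sigma W(\sigma,G)+2tT.\tag{6.6}$$

Under *Forecast*, given the arrivals, a frequent page earns at least $N_ip_i^*-45\sqrt{vN_i}$ in expectation. Arrivals after time $t$ are independent of $R$, so $\mathbb E[N_i;\,i\notin R]\ge(1-t)\lambda_i\mathbb P(i\notin R)$. The expected number of frequent pages is at most $tT/h$. By Cauchy–Schwarz, the frequent pages fall short of the first term of (6.6) by at most
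$$tT+45\,T\sqrt{vt/h}\le3tT .$$

During $(2t,1]$ the rare pages earn $\mathbb EW(\hat\sigma,G)$. By Lemma 6.3 and the choice of $\hat\sigma$, this falls short of the second term of (6.6) by at most $2\delta T+1$. The total excess is at most $5tT+2\delta T+1\le5003\,\delta T$.

**(d)** First let $k_1=1$. Lemmas 6.4 and 6.5 give a distribution on instances with mean excess $\Omega(T\ln h/h)$. This suffices when $v'<C_2\ln h$, since for large $T$ we then have $v=v'$ and $\delta=O(\ln h/h)$. Otherwise Lemmas 6.4 and 6.6 give mean excess $\Omega(Tv'/h)=\Omega(T\min\{1,\delta\})$.

For general $k_1$, draw the groups independently from this distribution, each with traffic budget $H=T/k_1$. A row rule may depend on the group, so $V^*$ is the sum of the benchmarks of the groups. Within one group, any policy acts as a one-group policy that simulates the other groups privately. Each group therefore contributes mean excess $\Omega(H\min\{1,\delta\})$. Summing over the $k_1$ groups, some instance has excess $\Omega(T\min\{1,\delta\})$. ∎
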